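# A SHARP THRESHOLD FOR FINDING GLOBAL DESCENT DIRECTIONS OF NORMAL QUARTIC POLYNOMIALS, UNDER THE RANDOMIZED EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Along a line through a critical point, the increment of a normal quartic polynomial $f$ has the form $at^4-bt^3+ct^2$ with $a>0$. The point is a global minimizer exactly when $b^2\le 4ac$ on every such line. Let $\kappa(f)\in[0,1]$ be the least number such that $b^2\le 4\kappa(f)ac$ on every line through a global minimizer. We determine how small this ratio must be for global minimization to be tractable. If $\kappa(f)\le 8/9$, then global descent directions and $\epsilon$-global minimizers can be computed in deterministic polynomial time, with no assumption on conditioning. For every fixed $\kappa>8/9$, neither can be computed in polynomial time on the class $\kappa(f)\le\kappa$, unless the randomized exponential time hypothesis fails. This holds even if the leading form is convex and a nondegenerate local minimizer is given. The proof turns a Boolean formula into a cubic form that is close, in a mixed norm, to zero or to the cube of a hidden linear form. Under the planted clique conjecture, $8/9$ is also the threshold for the Euclidean norm criterion of Qi, Wan, and Yang.

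**Key words.** global optimization, normal quartic polynomial, global descent direction, quasar-convexity, computational complexity, tensor

**AMS subject classifications.** 90C26, 90C60, 68Q17

## 1. Introduction.

Following Qi and Teo [19], a quartic polynomial $f:\mathbb R^n\to\mathbb R$ is called *normal* if its leading form is positive definite. In [20], Qi, Wan, and Yang proposed to minimize such polynomials by exact searches along lines. They called $y$ a *global descent direction* at $x$ if $f(x+ty)<f(x)$ for some real $t$. At a critical point one can write
$$f(x+ty)-f(x)=at^4-bt^3+ct^2,$$
and they showed that $y$ is a global descent direction if and only if $b^2>4ac$. The main difficulty in their method is to produce such a direction at a local minimizer. They resolved it for $n=2$. For larger $n$ they passed to a constrained system of nonlinear equations and gave sufficient conditions for global optimality.

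Quartic minimization is NP-hard [17], so an efficient method needs some assumption. The test above suggests one. A global minimizer satisfies $b^2\le4ac$ in every direction, and one may assume that it satisfies $b^2\le 4\kappa ac$ for a constant $\kappa<1$. We call the least such $\kappa$ the *discriminant ratio* $\kappa(f)$. A bound on the ratio excludes competing, nearly optimal minimizers. How much margin is needed before global descent directions can be found efficiently?

The same question can be put in a familiar language. A function is $\gamma$-quasar-convex [10, 12] if
$$\nabla f(x)^T(x-x^*)\ge\gamma\,(f(x)-f(x^*))\qquad\text{for all }x,\tag{1}$$
where $x^*$ is a global minimizer. The case $\gamma=1$ is star-convexity. For a normal quartic, (1) is equivalent to $\kappa(f)\le1-(3-\gamma)^{-2}$ whenever $\gamma<2$. Gradient methods for $\gamma>0$ are analyzed in [10, 12], and Lee and Valiant [15] gave a randomized cutting plane method for star-convex functions. For $\gamma<0$, nonglobal local minimizers can occur. However, if $\gamma$ is close to zero, the barrier on the segment from such a point to $x^*$ is low, and one exact line search would cross it. An algorithm also knows all the coefficients of $f$, so it is not confined to local methods.

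We show that, under a standard complexity hypothesis, these advantages do not move the boundary at all.

* If $\kappa(f)\le8/9$, that is, if (1) holds with $\gamma=0$, then global descent directions and $\epsilon$-global minimizers can be computed in deterministic polynomial time (Theorems 2 and 4).
* For every fixed $\kappa>8/9$, assuming the randomized exponential time hypothesis, no randomized polynomial time algorithm solves either problem for all $f$ with $\kappa(f)\le\kappa$ (Theorem 11 and Corollary 12).

The second statement is the main result. Earlier hardness theorems concern local minimizers [1, 2, 17] or the approximation of optimal values [4, 11], and they give no such control of the ratio. Harrow and Montanaro [11] and Barak et al. [4] also use reductions of subexponential size to obtain forms whose maximum is either large or small. Here we need more: when the maximum is large, the form must be close everywhere to the cube of a single linear form. The closest discrete result that we know is the hardness of stable satisfiability [18], in which the margin is an unspecified constant. For sufficient conditions and sum-of-squares certificates for regularized quartics, see Zhu and Cartis [23, 24]. We know of no earlier sharp threshold for the ratio, or for (1) on explicitly given polynomials.

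The reduction borrows three ideas. Quadratic equations are encoded by linear functions, as in [3]. The linear functions are vector valued, as in Lin [16] and Guruswami et al. [9]. A solution is isolated as in Valiant and Vazirani [22]. The new ingredient is the invariant space of section 5, together with its cubic form.

Section 2 introduces the ratio, and section 3 treats the range $\kappa(f)\le8/9$. In section 4 we encode a formula by a linear map. In section 5 we construct the cubic form, and in section 6 we prove the main theorem. Section 7 deals with the norm criterion of [20], assuming the planted clique conjecture. Section 8 lists what remains open.

## 2. The discriminant ratio of a normal quartic polynomial.

We use the tensor notation of [20]. The leading form of $f$ is $Ax^4$. At a critical point $x$, put $Q=\frac12f''(x)$ and $N=\frac16f'''(x)$. Then
$$\phi(t):=f(x+ty)-f(x)=at^4-bt^3+ct^2,\qquad a=Ay^4,\quad b=-Ny^3,\quad c=Qy^2.\tag{2}$$
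Since $a>0$ for $y\ne0$, the function $\phi$ takes a negative value if and only if $b^2>4ac$. This is the test of [20, Theorem 3].

Let $x^*$ be a global minimizer, and let $f^*=f(x^*)$. We define $\kappa(f)$ as the least $\kappa\ge0$ such that, at $x^*$,
$$(Ny^3)^2\le4\kappa\,(Ay^4)(Qy^2)\qquad\text{for all }y.\tag{3}$$
Thus $\kappa(f)\le1$. If $x^*+y$ is a second global minimizer, then $\phi(t)=at^2(t-1)^2$ and $b^2=4ac>0$. Hence $\kappa(f)$ does not depend on the choice of $x^*$, and $x^*$ is unique if $\kappa(f)<1$. Conversely, a critical point at which (3) holds with $\kappa\le1$ is a global minimizer.

The following proposition interprets the ratio.

**PROPOSITION 1.** *Let $f$ be a normal quartic polynomial, and let $\kappa=\kappa(f)$.*

(i) *For $\gamma<2$, inequality* (1) *holds if and only if $\kappa\le1-(3-\gamma)^{-2}$. In particular, $\kappa\le8/9$ if and only if*
$$\nabla f(x)^T(x-x^*)\ge0\qquad\text{for all }x.\tag{4}$$

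(ii) *With $Q$ taken at $x^*$, every $y$ satisfies*
$$(1-\sqrt\kappa)(Ay^4+Qy^2)\le f(x^*+y)-f^*\le(1+\sqrt\kappa)(Ay^4+Qy^2).$$

*Proof.* Inequality (1) says that, on every line through $x^*$,
$$t\phi'(t)-\gamma\phi(t)=t^2\big[(4-\gamma)at^2-(3-\gamma)bt+(2-\gamma)c\big]\ge0.$$
This is equivalent to $(3-\gamma)^2b^2\le4\big((3-\gamma)^2-1\big)ac$, which proves (i). Part (ii) follows from $|b|\le2\sqrt{\kappa ac}\le\sqrt\kappa\,(a+c)$. ∎

In all complexity statements, $f$ is given by its rational coefficients, and time is measured in the bit model. A bound on $\kappa(f)$ is a promise which the algorithm need not verify. An *$\epsilon$-global minimizer* is a point $x$ with $f(x)<f^*+\epsilon$.

## 3. Global minimization when the ratio is at most 8/9.

In this section $f$ is a normal quartic polynomial with rational coefficients and $\kappa(f)\le8/9$. Norms are Euclidean. We first show that derivatives of order at most three always supply a direction.

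**THEOREM 2 (global descent directions).** *Suppose that $\kappa(f)\le8/9$. Given a rational point $x$, one can in polynomial time either find a global descent direction at $x$ or conclude that $x=x^*$.*

*Proof.* If $\nabla f(x)\ne0$, return $\nabla f(x)$. Otherwise form $Q$ and $N$ at $x$. If $Q$ is not positive semidefinite, symmetric Gaussian elimination gives a rational $y$ with $c<0$, so that $b^2>4ac$.

Let $Q$ be positive semidefinite, and restrict $Ny^3$ to $\ker Q$. If the restriction is not zero, it is nonzero at a sum of at most three vectors, repetitions allowed, from a rational basis of $\ker Q$. This sum has $c=0$ and $b\ne0$, so it is a global descent direction.

It remains to show that the restriction is not zero when $x\ne x^*$. Put $y=x-x^*$ and $\psi(t)=f(x^*+ty)$. We have $\psi'(0)=\psi'(1)=0$, and $\psi'(t)\ge0$ for $t>0$ by (4). Therefore $\psi'(t)=4(Ay^4)\,t(t-1)^2$. It follows that $\psi''(1)=0$ and $\psi'''(1)\ne0$. Hence $y\in\ker Q$ and $Ny^3\ne0$. ∎

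Theorem 2 does not bound the number of descent steps. To obtain a polynomial bound we use cutting planes, as was done for star-convex functions in [15]. Let
$$\Gamma=\{z\in\mathbb Z^n: z\ge0,\ z_1+\dots+z_n\le3\}.$$
A polynomial of degree at most three is determined by its values on $\Gamma$. The next proposition locates $x^*$ without using a lower bound for $Ax^4$ on the unit sphere.

**PROPOSITION 3.** *If $\kappa(f)\le8/9$, then a rational number $R\ge\|x^*\|$ can be computed in polynomial time.*

*Proof.* Write $f_4(x)=Ax^4$. For $e\ne0$, the cubic form $z\mapsto e^T\nabla f_4(z)$ is positive at $z=e$. Hence the vectors $\nabla f_4(z)$, $z\in\Gamma$, span $\mathbb R^n$. By inverting a matrix formed from $n$ independent ones, we compute $\sigma\in(0,1]$ with the following property: for each unit vector $e$, some $z\in\pm\Gamma$ satisfies $e^T\nabla f_4(z)\ge\sigma$. We also compute $B\ge1$ such that, for all $w$,
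$$\|\nabla f(w)\|\le B(1+\|w\|)^3,\qquad\|\nabla(f-f_4)(w)\|\le B(1+\|w\|)^2.$$

Suppose that $x^*\ne0$. Take $e=x^*/\|x^*\|$, choose $z$ as above, and put $r=32B/\sigma$. Since $\|z\|\le3$,
$$e^T\nabla f(rz)\ge\sigma r^3-16Br^2=\sigma r^3/2.$$
By (4),
$$\|x^*\|\,\sigma r^3/2\le\nabla f(rz)^Tx^*\le\nabla f(rz)^T(rz)\le192Br^4.$$
We may take $R=384Br/\sigma$. ∎

We use the shallow-cut ellipsoid method in the following form [8, section 3.3]. Let $n\ge2$, and let $\mathcal B$ be a closed convex set contained in a known ball. The method generates ellipsoids
$$\mathcal E=\{x+H^{1/2}w:\|w\|\le1\}\supseteq\mathcal B$$
with rational $x$ and $H$. Each is passed to an oracle, which either stops or returns $g\ne0$ such that
$$g^Tx'\le g^Tx+\frac{\sqrt{g^THg}}{n+1}\qquad\text{for all }x'\in\mathcal B.\tag{5}$$
For any prescribed rational $v>0$, in oracle-polynomial time either the oracle stops or an ellipsoid of volume at most $v$ is reached. The case $n=1$ reduces to $n=2$ by adding $x_2^4$ to $f$, which preserves (4).

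Let $\Gamma'=\Gamma/(6(n+1))$. By Lagrange interpolation, compute $\Lambda$ such that every polynomial map $p$ of degree at most three satisfies
$$\max_{\|w\|\le2}\|p(w)\|\le\Lambda\max_{w\in\Gamma'}\|p(w)\|.$$
Compute an upper bound $B'$ for $\|\nabla f\|$ on the cube $\|x\|_\infty\le(n+1)(R+1)$. Let $\mathcal B$ be the ball about $x^*$ of radius
$$r_0=\min\Big\{1,\ \frac{\epsilon}{4(n+1)\Lambda B'}\Big\}.$$
The oracle is as follows.

**ALGORITHM 1.**

*Step 0.* Receive the data $x,H$ of an ellipsoid $\mathcal E\supseteq\mathcal B$.

*Step 1.* If $|x_i|+\sqrt{H_{ii}}/(n+1)\ge R+1$ for some $i$, return $e_i$ if $x_i\ge0$ and $-e_i$ otherwise.

*Step 2.* Compute a rational matrix $J$ with $JJ^T\preceq H\preceq4JJ^T$, and put $h(w)=f(x+Jw)$.

*Step 3.* If $\|\nabla h(w)\|<\epsilon/(2\Lambda)$ for all $w\in\Gamma'$, stop and output $x$.

*Step 4.* Otherwise choose $w\in\Gamma'$ violating this inequality, and return $g=\nabla f(x+Jw)$.

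**THEOREM 4 (polynomial time).** *Given a normal quartic polynomial $f$ with $\kappa(f)\le8/9$ and a rational $\epsilon>0$, an $\epsilon$-global minimizer can be computed deterministically in time polynomial in the binary lengths of $f$ and $\epsilon$.*

*Proof.* Each step takes polynomial time. The matrix $J$ is obtained from an $LDL^T$ factorization of $H$ by rounding the square roots of the pivots down to powers of two.

A vector returned in Step 1 satisfies (5), because $\|x'\|\le R+1$ on $\mathcal B$. If Step 1 returns nothing, then $\mathcal E$ lies in the cube used to define $B'$.

Write $x^*=x+Jw^*$. Since $x^*\in\mathcal E$, we have $\|w^*\|\le2$. If the oracle stops in Step 3, then
$$f(x)-f^*=h(0)-h(w^*)\le2\max_{\|w\|\le2}\|\nabla h(w)\|<\epsilon.$$

In Step 4 we have $\|g\|\le B'$, $\|w\|\le1/(2(n+1))$, and $\|J^Tg\|=\|\nabla h(w)\|\ge\epsilon/(2\Lambda)$. By (4), every $x'\in\mathcal B$ satisfies
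$$g^Tx'\le g^T(x+Jw)+r_0B'\le g^Tx+\frac{\|J^Tg\|}{n+1}.$$
This implies (5).

Choose $v=(r_0/n)^n$, which is smaller than the volume of $\mathcal B$. Then the ellipsoid method can end only by a stop in Step 3. ∎

## 4. Encoding a formula by a linear map.

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$. By the sparsification lemma [13], it excludes running time $2^{o(m)}$ on formulas with $m$ clauses.

Let $q$ be a prime, let $\mathbb F$ be the field with $q$ elements, and let
$$E=\mathbb F^K\times\mathbb F^D,\qquad K,D\ge1.$$
For $v=(s,\alpha)\in E$, we call $s$ the *position* and $\alpha$ the *label* of $v$. A *graph* is a subspace $L=\{(s,\Phi s):s\in\mathbb F^K\}$ with $\Phi$ linear. Let $\mathcal G$ be a finite set of polynomial maps $E\to E$ of degree at most two. A graph $L$ is *admissible* if $g(L)\subseteq L$ for all $g\in\mathcal G$.

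The point of the next proposition is that the dimension of $E$ is sublinear in $m$.

**PROPOSITION 5.** *Fix a prime $q$. A randomized polynomial time algorithm transforms a 3-CNF formula with $m$ clauses into data $(K,D,\mathcal G)$ with $K+D=O(m^{5/6})$ and the following properties.*

(i) *If the formula is unsatisfiable, there is no admissible graph.*

(ii) *If it is satisfiable, then with probability at least $1/(16qm)$ there is exactly one admissible graph.*

*Proof.* For each of the at most $3m$ Boolean variables $z$, impose $z^2=z$ over $\mathbb F$. A clause has the form $\ell_1\ell_2\ell_3=0$ with affine $\ell_i$. Replace it by $w=\ell_1\ell_2$ and $w\ell_3=0$, where $w$ is a new unknown. The solutions correspond bijectively to the satisfying assignments.

Choose $j\in\{1,\dots,3m+1\}$ uniformly, and add $j$ uniformly random affine equations. Suppose that there were $M\ge1$ solutions. With probability at least $1/(4m)$ we have $2M\le q^j<2qM$. In that case pairwise independence shows that exactly one solution survives with probability at least
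$$Mq^{-j}(1-Mq^{-j})\ge\frac1{4q}.$$

We now have at most $9m$ quadratic equations in at most $4m$ unknowns. Put $k=\lceil m^{1/6}\rceil$ and $d=\lceil4m/k\rceil$. Arrange the unknowns into vectors $z_1,\dots,z_k\in\mathbb F^d$, adding equations that set the unused entries to zero. Fix $z_0=(1,0,\dots,0)\in\mathbb F^d$. There are at most $4kd$ equations, and they can be written as
$$\sum_{i,j=0}^kB_{hij}(z_i,z_j)=0,\qquad h=1,\dots,4k,\tag{6}$$
with bilinear maps $B_{hij}:\mathbb F^d\times\mathbb F^d\to\mathbb F^d$.

Let $I$ be the set of triples $(h,i,j)$, and let $V=\mathbb F^{k+1}$ have the basis $e_0,\dots,e_k$. Take as positions the triples $(s,t,r)\in V\times V\times(\mathbb F^I\otimes V\otimes V)$. Take as labels the triples $(\alpha,\beta,\gamma)\in(\mathbb F^d)^3$. Then $K=O(k^5)$ and $D=3d$, so $K+D=O(m^{5/6})$. Let $\mathcal G$ consist of the maps sending $(s,t,r;\alpha,\beta,\gamma)$ to

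(a) $(s,0,0;\ \alpha,0,0)$;

(b) $(t,s,0;\ \beta,\alpha,0)$;

(c) $(0,0,e_\iota\otimes s\otimes t;\ 0,0,B_\iota(\alpha,\beta))$, for each $\iota\in I$;

(d) the constant $(e_0,0,0;\ z_0,0,0)$;

(e) the constant $\big(0,0,\sum_{i,j}e_{(h,i,j)}\otimes e_i\otimes e_j;\ 0,0,0\big)$, for each $h$.

The graph of $\Phi$ is preserved by (a) and (b) if and only if $\Phi(s,t,r)=(Zs,Zt,Z'r)$ for some linear maps $Z,Z'$. It is then preserved by (c) if and only if
$$Z'(e_\iota\otimes s\otimes t)=B_\iota(Zs,Zt)\qquad\text{for all }\iota,s,t.$$
For each $Z$, exactly one $Z'$ has this property. Finally, (d) says that $Ze_0=z_0$, and (e) says that the vectors $z_i=Ze_i$ solve (6). Thus the admissible graphs correspond bijectively to the solutions of (6). ∎

Give each point of $E$ the mass $q^{-K}$. We write $\int dv$ for the resulting integral and $|S|$ for the measure of a set. Integration averages over positions and sums over labels, so every graph has measure one. Call $S\subseteq E$ a *cone* if $\lambda S=S$ for all $\lambda\in\mathbb F\setminus\{0\}$, and put
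$$e(S)=\iint1_S(v)\,1_S(w)\,1_S(v+w)\,dv\,dw.$$

The next proposition recognizes graphs from $e(S)$. Results of this kind are known from linearity testing at large distances [21]. We need a constant that is independent of $q$, so we give a proof. It combines a random restriction, in the spirit of Gowers [7], with the following theorem of Blum, Luby, and Rubinfeld [5]. If a map $\varphi$ between finite abelian groups violates $\varphi(s)+\varphi(t)=\varphi(s+t)$ on a fraction $p<1/6$ of the pairs, then it agrees with a homomorphism outside a fraction $2p$ of its domain.

**PROPOSITION 6.** *For all $\delta>0$ and $\ell\ge1$ there is $q_0$ such that the following holds for all primes $q\ge q_0$ and all $K,D$. If a cone $S$ has at most $\ell$ points over each position and $e(S)\ge\delta$, then $|S\cap L|\ge\delta/(4\ell^2)$ for some graph $L$.*

*Proof.* Constants in $O(\cdot)$ depend only on $\delta$ and $\ell$. Let $\omega=e^{2\pi i/q}$ and $\sigma=\delta/(2\ell^2)$. Put
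$$\widehat S(\zeta,\xi)=\int_S\omega^{\zeta\cdot s+\xi\cdot\alpha}\,dv,\qquad\zeta\in\mathbb F^K,\quad\xi\in\mathbb F^D.$$
These numbers are real, since $S=-S$. Orthogonality of characters gives
$$e(S)=\mathbb E_\xi\sum_\zeta\widehat S(\zeta,\xi)^3,\qquad\sum_\zeta\widehat S(\zeta,\xi)^2\le\ell^2\quad\text{for each }\xi.$$
Thus the positive part of $\max_\zeta\widehat S(\zeta,\xi)$ has mean at least $2\sigma$ and is at most $\ell$. It is therefore at least $\sigma$ for a fraction at least $\sigma/\ell$ of the $\xi$.

Call a $j$-tuple in $S$ *bad* if its positions sum to zero and its labels do not. There are at most $\ell^jq^{(j-1)K}$ bad $j$-tuples. For each of them, a random $\xi$ is orthogonal to the sum of the labels with probability $1/q$. By Markov's inequality we can fix $\xi$ and $\zeta$ such that $\widehat S(\zeta,\xi)\ge\sigma$ and the cone
$$S'=\{(s,\alpha)\in S:\zeta\cdot s+\xi\cdot\alpha=0\}$$
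contains only $O(q^{(j-1)K-1})$ bad $j$-tuples, for both $j=3$ and $j=6$. Averaging over dilations gives
$$\widehat S(\zeta,\xi)=|S'|-\frac{|S\setminus S'|}{q-1},$$
so $|S'|\ge\sigma$.

Let $\mu(s)$ be the number of points of $S'$ over $s$. This function is invariant under dilations. By Parseval's identity, each of its nontrivial Fourier coefficients has square at most $\ell^2/(q-1)$. Consequently
$$(\mu*\mu)(s)=\mathbb E_t\,\mu(t)\mu(s-t)$$
has mean at least $\sigma^2$ and variance at most $\ell^4/(q-1)$. Call $s$ *regular* if $(\mu*\mu)(s)\ge\sigma^2/2$. All but a fraction $O(1/q)$ of the positions are regular.

For a regular $s$, at least $q^K\sigma^2/2$ pairs $(v,w)\in S'\times S'$ have a sum with position $s$. Choose one of them uniformly, independently for different $s$, and define $\varphi(s)$ as the label of $v+w$. Put $\varphi(s)=0$ if $s$ is not regular.

Suppose that $s,t,s+t$ are distinct and regular. If $\varphi(s)+\varphi(t)\ne\varphi(s+t)$, then the three chosen pairs, with the last one negated, form a bad 6-tuple in $S'$. A given 6-tuple is chosen with probability at most $(q^K\sigma^2/2)^{-3}$. Hence the expected fraction of pairs $(s,t)$ violating additivity is $O(1/q)$. In the same way, the bound on bad 3-tuples shows that
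$$\{(s,\alpha)\in S':\varphi(s)\ne\alpha\}$$
has expected measure $O(1/q)$.

Fix a $\varphi$ satisfying both bounds. By [5], it agrees with an additive map outside a fraction $O(1/q)$ of the positions. That map is linear, because $q$ is prime. Its graph $L$ satisfies $|S'\cap L|\ge\sigma-O(1/q)$, which is at least $\sigma/2$ for large $q$. ∎

## 5. A cubic form that is nearly of rank one.

Let $W$ be the real vector space of functions $X:E^3\to\mathbb R$ that are invariant under the following permutations of $E^3$:

* the action of $GL_3(\mathbb F)$, which replaces $(v_1,v_2,v_3)$ by invertible linear combinations;
* the shears $(v_1,v_2,v_3)\mapsto(v_1,\ v_2+g(v_1),\ v_3)$, for $g\in\mathcal G$.

If $L$ is admissible, then the indicator function $U$ of $L^3$ belongs to $W$.

For a triple $\mathbf s=(s_1,s_2,s_3)$ of positions, let $\rho_X(\mathbf s)$ be the sum of $X^2$ over all points of $E^3$ with these positions. Define two norms by
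$$\|X\|^2=\mathbb E\rho_X=\int X^2,\qquad\|X\|_*^4=\mathbb E\rho_X^2.$$
The first comes from the inner product $\langle X,Y\rangle=\int XY$. The second is an $L^4$ norm of Euclidean norms. We have $\|X\|\le\|X\|_*$ and $\|U\|=\|U\|_*=1$.

For $v\in E$, the symmetric kernel $X(v,\cdot,\cdot)$ defines an operator $X_v$ on $L^2(E)$. We write $\|X_v\|$ for its Hilbert–Schmidt norm and $\|X_v\|_{\rm op}$ for its operator norm. Our trilinear form is
$$T(X,Y,Z)=\int\operatorname{tr}(X_vY_vZ_v)\,dv.\tag{7}$$
It is symmetric, because the operators are symmetric.

Throughout this section, *there is at most one admissible graph*. If there is one, we put $W_0=\{Y\in W:\langle U,Y\rangle=0\}$. If there is none, we put $W_0=W$. Our aim is to show that $T$ is small on $W_0$.

We first record two consequences of the invariance.

**PROPOSITION 7.** (i) *For every $Y\in W$ and every graph $L$, the integral of $Y^2$ over $\{v_1\in L,\ v_2\notin L\}$ is at most $\|Y\|^2/q$. The same holds with $v_3$ in place of $v_2$.*

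(ii) *If $y:(\mathbb F^K)^3\to\mathbb R$ is $GL_3(\mathbb F)$-invariant and has mean zero, then $\|\mathbb E_{s_3}y\|_2^2\le(2/q)\|y\|_2^2$. Here the norms refer to uniform probability measures.*

*Proof.* The $q$ substitutions $v_1\mapsto v_1+\lambda v_2$ map the set in (i) onto $q$ disjoint sets, each carrying the same integral. This proves (i).

In (ii), the Fourier transform of $y$ is also $GL_3(\mathbb F)$-invariant, and it vanishes at the origin. The function $\mathbb E_{s_3}y$ retains the frequencies with $\zeta_3=0$. For $i=1,2$, the set $\{\zeta_i\ne0,\ \zeta_3=0\}$ has $q$ disjoint images under $\zeta_3\mapsto\zeta_3+\lambda\zeta_i$. Parseval's identity completes the proof. ∎

The next proposition shows that no single graph contributes much.

**PROPOSITION 8.** *Let $Y\in W_0$ and $\|Y\|_*\le1$. Then every graph $L$ satisfies*
$$\int_L\|Y_v\|_{\rm op}\,dv=O(q^{-1/4}),$$
*with an absolute constant.*

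*Proof.* Let $y$ be the restriction of $Y$ to $L^3$, regarded as a function of three positions. It is $GL_3(\mathbb F)$-invariant, and $\|y\|_4\le1$. Write $y_s$ for the operator with kernel $y(s,\cdot,\cdot)$. By Proposition 7(i) and the Cauchy–Schwarz inequality,
$$\int_L\|Y_v\|_{\rm op}\,dv\le\mathbb E_s\|y_s\|_{\rm op}+\sqrt{2/q}.$$
It remains to bound the first term on the right.

Suppose that $L$ is not admissible, and choose $g\in\mathcal G$ with $g(L)\not\subseteq L$. The map $L\to E/L$ induced by $g$ is nonzero and has degree at most two. By the Schwartz–Zippel lemma, it vanishes on a fraction at most $2/q$ of $L$. Hence the triples in $L^3$ with $g(v_1)\in L$ contribute at most $\sqrt{2/q}\,\|y\|_4^2$ to $\|y\|_2^2$. The set of the other triples in $L^3$ has $q$ disjoint images under the iterates of the shear defined by $g$, so it contributes at most $1/q$. Thus
$$\mathbb E_s\|y_s\|_{\rm op}\le\|y\|_2=O(q^{-1/4}).$$

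Now suppose that $L$ is admissible. Then $y$ has mean zero. Fix $s$, and write $k(t,t')=y(s,t,t')$. Let $x$ be an eigenfunction of $y_s$ with $\|x\|_2=1$ and eigenvalue $\lambda\ne0$. The eigenvalue equation gives $\|x\|_4\le\|k\|_4/|\lambda|$. Since $k(t,t')=k(t,t'+jt)$ for all $j\in\mathbb F$,
$$\lambda=\mathbb E_{t,t'}\,k(t,t')\,x(t)\,\bar x(t,t'),\qquad\bar x(t,t'):=\mathbb E_j\,x(t'+jt).$$
The $q$ points $t'+jt$ are uniform and pairwise independent. Therefore $\|\bar x-\mathbb Ex\|_2\le q^{-1/2}$, and Hölder's inequality yields
$$|\lambda|\le\|\mathbb E_{t'}k\|_2+q^{-1/2}\|k\|_4^2/|\lambda|.$$
It follows that
$$\|y_s\|_{\rm op}\le\|\mathbb E_{t'}k\|_2+q^{-1/4}\|k\|_4.$$
Averaging over $s$ and using Proposition 7(ii), we obtain $\mathbb E_s\|y_s\|_{\rm op}\le\sqrt{2/q}+q^{-1/4}$. ∎

We can now prove the estimate on which the main theorem rests.

**THEOREM 9 (nearly rank one).** *For every $\eta>0$ there is a prime $q$ with the following property. Let $(K,D,\mathcal G)$ be any data over $\mathbb F$ with at most one admissible graph. Then*
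$$|T(Y,Y,Y)|\le\eta\,\|Y\|\,\|Y\|_*^2\qquad\text{for all }Y\in W_0.\tag{8}$$
*If there is an admissible graph, then also*
$$T(U,U,X)=\langle U,X\rangle\quad\text{for }X\in W,\qquad0\le T(U,Y,Y)\le\eta\|Y\|^2\quad\text{for }Y\in W_0.\tag{9}$$

*Proof.* We begin with (9). Let $L$ be the admissible graph, and let $u=1_L$. The operator $U_v$ is the orthogonal projection onto the unit vector $u$ if $v\in L$, and it is zero otherwise. This gives the first identity, and also
$$T(U,Y,Y)=\int_{v_1\in L}\int_{v_2\in E}\Big(\int_{v_3\in L}Y(v_1,v_2,v_3)\,dv_3\Big)^2dv_2\,dv_1.$$
By the Cauchy–Schwarz inequality and Proposition 7(i), the part with $v_2\notin L$ is at most $\|Y\|^2/q$. By Proposition 7(ii), the part with $v_2\in L$ is at most $2\|Y\|^2/q$. Thus (9) holds when $q\ge3/\eta$.

To prove (8), assume that $\|Y\|_*=1$. Put
$$r(s)=\sum_\alpha\|Y_{(s,\alpha)}\|^2=\mathbb E_{s_2,s_3}\,\rho_Y(s,s_2,s_3).$$
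Then $\mathbb Er=\|Y\|^2$ and $\mathbb Er^2\le1$. Proposition 7(ii), applied to $\rho_Y-\mathbb E\rho_Y$, also gives $\mathbb Er^2\le\|Y\|^4+2/q$. Since $|\operatorname{tr}Y_v^3|\le\|Y_v\|^3$,
$$|T(Y,Y,Y)|\le\mathbb Er^{3/2}\le(\mathbb Er)^{1/2}(\mathbb Er^2)^{1/2}\le\|Y\|\big(\|Y\|^2+\sqrt{2/q}\big).$$
This proves (8) when $\|Y\|^2\le\eta/2$ and $q\ge8/\eta^2$. For the remaining $Y$, it is enough to show that
$$|T(Y,Y,Y)|\le\eta\sqrt{\eta/2}.\tag{10}$$

Let $\tau,\delta\in(0,1)$ be parameters, and define
$$S=\{v=(s,\alpha):\ \|Y_v\|\ge\tau,\ r(s)\le\tau^{-2}\}.$$
The set $S$ is a cone with at most $\ell=\tau^{-4}$ points over each position, and $\|Y_v\|\le1/\tau$ on $S$. Moreover,
$$\int_{E\setminus S}\|Y_v\|^3\,dv\le\tau\,\mathbb Er+\tau\,\mathbb Er^2\le2\tau.\tag{11}$$

Removing a graph from a cone leaves a cone. For $q\ge q_0(\delta,\ell)$, we may therefore apply Proposition 6 repeatedly. Since $|S|\le\ell$, after removing at most $J=4\ell^3/\delta$ graphs from $S$ we reach a cone $S_0$ with $e(S_0)<\delta$. On $S$ we have $|\operatorname{tr}Y_v^3|\le\tau^{-2}\|Y_v\|_{\rm op}$. Hence Proposition 8 gives
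$$\int_{S\setminus S_0}|\operatorname{tr}Y_v^3|\,dv=O(J\tau^{-2}q^{-1/4}).\tag{12}$$

It remains to treat $S_0$. Let $h(v_1,v_2)$ be the probability that $c_1v_1+c_2v_2\in S_0$, where $c$ is uniform in $\mathbb F^2\setminus\{0\}$. Invariance under $GL_2(\mathbb F)$, acting on the first two arguments, gives
$$\int_{S_0}\|Y_v\|^2\,dv=\int Y^2h.$$
Let $\mathcal R=\{(v_1,v_2):v_1,v_2,v_1+v_2\in S_0\}$. This set has measure $e(S_0)$.

Choose three independent nonzero vectors $c,c',c''\in\mathbb F^2$. Except with probability at most $3/q$, no two of them are proportional. In that event $c''=\lambda c+\lambda'c'$ with $\lambda\lambda'\ne0$, and the matrix $G$ with rows $\lambda c$ and $\lambda'c'$ is uniform in $GL_2(\mathbb F)$. Because $S_0$ is a cone,
$$h(v_1,v_2)^3\le\Pr_G\big[G(v_1,v_2)\in\mathcal R\big]+3/q.$$
The pairs of positions that occur in $\mathcal R$ have probability at most $e(S_0)<\delta$. Using the invariance again, and then the Cauchy–Schwarz inequality with $\mathbb E\rho_Y^2=1$, we get
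$$\int Y^2h^3\le\int Y^2\,1_{\mathcal R}(v_1,v_2)+3/q\le\sqrt\delta+3/q.$$
Since $\int Y^2\le1$, Hölder's inequality now gives
$$\int_{S_0}\|Y_v\|^3\,dv\le\tau^{-1}\int Y^2h\le\tau^{-1}\big(\sqrt\delta+3/q\big)^{1/3}.\tag{13}$$

Add (11), (12), and (13). Choose first $\tau$ small, then $\delta$ small, and then $q$ large. The sum can be made smaller than the right side of (10), and all choices depend only on $\eta$. ∎

## 6. Global descent directions at a local minimizer when the ratio exceeds 8/9.

Fix a rational number $\theta\in(0,1/84]$. Let $\eta=\theta^2$, and let $q$ be given by Theorem 9. Define a quartic polynomial on $W$ by
$$f(X)=3\|X\|^4+3\theta\|X\|_*^4-(4+8\theta)\,T(X,X,X)+6\theta\|X\|^2.\tag{14}$$
The leading form is a positive definite sum of squares of positive semidefinite quadratic forms. Hence it is convex, and $f$ is normal. The origin is a local minimizer with positive definite Hessian.

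The two terms of (14) containing $\theta\|X\|_*^4$ and $\theta\|X\|^2$ absorb the error in (8). What is left is close to $3\|X\|^4-4\langle U,X\rangle^3$, whose ratio is exactly $8/9$. The next proposition makes this precise.

**PROPOSITION 10.** (i) *If there is no admissible graph, then the origin is the global minimizer of* (14)*, and $\kappa(f)\le2\theta^2$.*

(ii) *If there is exactly one admissible graph, then $U$ is the global minimizer, $f(U)=\theta-1$, and $\kappa(f)\le8/9+7\theta$.*

*Proof.* For a direction $y\in W$, write $p=\|y\|$ and $w=\|y\|_*$. At every base point,
$$a=3p^4+3\theta w^4.$$

(i) At the origin we have $c=6\theta p^2$, and (8) gives $|b|\le12\theta^2pw^2$. Thus $b^2\le2\theta^2\cdot4ac$, which proves (i).

(ii) Write $y=\beta U+Y$, with $\beta=\langle U,y\rangle$ and $Y\in W_0$. Let $z(\mathbf s)$ be the value of $y$ at the point of $L^3$ with positions $\mathbf s$. Then
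$$\mathbb Ez=\beta,\qquad\beta^2\le\mathbb Ez^2\le p^2\le w^2,\qquad\|Y\|\le p,\qquad\|Y\|_*\le2w.$$
By (9),
$$\begin{aligned}
\|U+y\|^2&=1+2\beta+p^2,\\
\|U+y\|_*^4&=\mathbb E(1+2z+\rho_y)^2,\\
T(U+y,U+y,U+y)&=(1+\beta)^3+3(1+\beta)\,T(U,Y,Y)+T(Y,Y,Y).
\end{aligned}$$
Substitute these expressions in (14). The constant term is $\theta-1$. The linear term is $(12+12\theta-12-24\theta+12\theta)\beta=0$, so $U$ is a critical point.

The quadratic term is
$$c=6p^2+12\theta\big(\mathbb Ez^2+p^2-2\beta^2\big)-(12+24\theta)\,T(U,Y,Y)\ \ge\ 6(1-6\theta^2)\,p^2.$$
The cubic term is
$$-b=\big(12\beta p^2-4\beta^3\big)+12\theta\,\mathbb E(z\rho_y)-8\theta\beta^3-(4+8\theta)\big(3\beta\,T(U,Y,Y)+T(Y,Y,Y)\big).$$
Since $|\beta|\le p$, the first bracket is at most $8p^3$ in absolute value. Both $|\mathbb E(z\rho_y)|$ and $|\beta|^3$ are at most $pw^2$. By (8) and (9), the last bracket is at most $7\theta^2pw^2$ in absolute value. Therefore
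$$|b|\le8p^3+(20\theta+84\theta^2)\,pw^2\le p\,(8p^2+21\theta w^2).$$
The Cauchy–Schwarz inequality gives $b^2\le(64+441\theta)\,p^2(p^4+\theta w^4)$. For $y\ne0$ we conclude that
$$\frac{b^2}{4ac}\le\frac{64+441\theta}{72(1-6\theta^2)}\le\frac89+7\theta<1.$$
By section 2, $U$ is the unique global minimizer and the stated bound on $\kappa(f)$ holds. ∎

We now state the main theorem.

**THEOREM 11 (hardness above 8/9).** *Assume rETH, and fix $\kappa>8/9$. Consider normal quartic polynomials $f$ with rational coefficients, a convex leading form, $f(0)=0$, $\nabla f(0)=0$, and $\nabla^2f(0)\succ0$. No bounded-error randomized polynomial time algorithm distinguishes between the following two cases:*

(a) *the origin is the global minimizer, and $\kappa(f)\le1/100$;*

(b) *$f^*\le-9/10$, and $\kappa(f)\le\kappa$.*

*Proof.* Choose a rational $\theta\in(0,1/84]$ with $8/9+7\theta\le\kappa$. This fixes $q$. Given a formula with $m$ clauses, apply Proposition 5 and form (14).

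The indicator functions of the orbits of the permutations defining $W$ are a basis of $W$. The orbits are the connected components of an explicit graph on the $q^{3(K+D)}$ points of $E^3$. In this basis, each coefficient of (14) is a rational number given by a sum of $q^{O(K+D)}$ explicit terms. Hence $f$ can be written down in time $2^{O(m^{5/6})}$.

By Proposition 10, an unsatisfiable formula always gives case (a). A satisfiable formula gives case (b) with probability at least $1/(16qm)$.

Suppose that a distinguishing algorithm exists. Reduce its error probability to $2^{-m}$ by repetition, and stop it at its time bound on inputs outside the two cases. Run the reduction $100qm$ times independently, and answer "satisfiable" if the algorithm ever reports (b). This decides 3-SAT with bounded error in time $2^{O(m^{5/6})}$, which contradicts rETH. ∎

The two search problems of section 3 are covered by the following corollary.

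**COROLLARY 12.** *Assume rETH, and fix $\kappa>8/9$. No randomized polynomial time algorithm performs either of the following tasks for all normal quartic polynomials with a convex leading form and $\kappa(f)\le\kappa$:*

(i) *find a global descent direction, when one exists, at a given local minimizer with positive definite Hessian;*

(ii) *find a $\frac12$-global minimizer.*

*The same holds if the condition $\kappa(f)\le\kappa$ is replaced by* (1)*, for any fixed $\gamma<0$.*

*Proof.* In Theorem 11, case (b) holds exactly when a correct output for (i) at the origin has $b^2>4ac$. It also holds exactly when a correct output $x$ for (ii) has $f(x)<0$. Both conditions can be checked in polynomial time. The last assertion follows from Proposition 1(i). ∎

By Proposition 1(ii), the functions $f-f^*$ in Theorem 11 lie between two fixed multiples of a convex polynomial.

## 7. The norm criterion.

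For the Euclidean norm, let $[A]$ and $[Q]$ be the minima of $Ay^4$ and $Qy^2$ on the unit sphere, and let $\|N\|$ be the maximum of $|Ny^3|$ there. In [20, Proposition 13], the inequality $\|N\|^2\le4[A][Q]$ is given as a sufficient condition for a local minimizer to be global. Its version with a margin is
$$\|N\|^2\le4\kappa\,[A][Q].\tag{15}$$
Condition (15) at $x^*$ implies $\kappa(f)\le\kappa$, so Theorem 4 applies when $\kappa\le8/9$. We do not claim that the polynomials (14) satisfy (15). For this stronger condition we obtain the same threshold from an average-case assumption, by a short adaptation of the parity tensor of Frieze and Kannan; see [6].

The *planted clique conjecture* implies the following statement. For $k=\lceil n^{1/5}\rceil^2$, no randomized polynomial time algorithm distinguishes, with error tending to zero, the random graph $G(n,1/2)$ from the same graph with a clique added on $k$ random vertices.

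**THEOREM 13.** *Assume the planted clique conjecture, and fix $\kappa\in(8/9,1)$. No randomized polynomial time algorithm finds a $\frac12$-global minimizer of every polynomial*
$$f(x)=3\|x\|^4-4Cx^3,$$
*with $C$ a rational symmetric tensor, whose global minimizer satisfies* (15).

*Proof.* Let $G$ be the $\pm1$ adjacency matrix of the input graph, with zero diagonal. Put
$$C_{ijl}=k^{-3/2}\,G_{ij}G_{jl}G_{li}.$$
For a symmetric tensor, the norm used here equals the norm of the associated trilinear form, by Banach's theorem. For $G(n,1/2)$, the tensor $(G_{ij}G_{jl}G_{li})$ has norm $O(\sqrt n\log^4n)$ with high probability [6, Theorem 1]. Without a planted clique we therefore have $\|C\|=o(1)$, and $f^*\ge-\|C\|^4=-o(1)$.

Suppose that a clique is planted on a set $S$, and let $u=k^{-1/2}1_S$. Split the tensor $k^{3/2}(C-u^{\otimes3})$ into blocks according to which indices lie in $S$.

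* A block with at most one index in $S$ is a block of the tensor of the unplanted graph. Its norm is $O(\sqrt n\log^4n)$ with high probability.
* The block with all indices in $S$ is supported on repeated indices, and its norm is $O(\sqrt k)$.
* A block with two indices in $S$ is the form $\sum_{l\notin S}z_l\big[(Gx)_l(Gy)_l-x^Ty\big]$, with $x,y\in\mathbb R^S$. Its norm is at most $\|G'\|_{2\to4}^2+\sqrt n$, where $G'$ is the submatrix with rows outside $S$ and columns in $S$.

Chevet's inequality and the comparison of Rademacher and Gaussian averages [14, Chapters 3 and 4] give $\mathbb E\|G'\|_{2\to4}=O(\sqrt k+n^{1/4})$. Since $k^{3/2}\ge n^{3/5}$, it follows that $\|C-u^{\otimes3}\|=o(1)$ with high probability.

The polynomial $3\|x\|^4-4(u^Tx)^3$ has a critical point at $u$. At this point its value is $-1$, and
$$[A]=3,\qquad Qy^2=6\|y\|^2,\qquad Ny^3=12(u^Ty)\|y\|^2-4(u^Ty)^3,\qquad\|N\|=8.$$
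On the ball of radius two, its derivatives are bounded independently of $n$, and they differ from those of $f$ by $o(1)$. Hence $f$ is strongly convex on a ball of fixed radius about $u$, with a fixed modulus, and $\|\nabla f(u)\|=o(1)$. It therefore has a critical point within distance $o(1)$ of $u$. At that point $[Q]=6+o(1)$ and $\|N\|=8+o(1)$, so (15) holds for large $n$. The point is thus the global minimizer, and $f^*=-1+o(1)$.

With high probability, a $\frac12$-global minimizer has value below $-1/3$ in the planted case, and no such point exists in the other case. The assumed algorithm would therefore distinguish the two distributions. ∎

## 8. Concluding remarks.

We have measured a normal quartic polynomial by the margin with which its global minimizer passes the discriminant test of [20]. Up to and including the ratio $8/9$, global descent directions come from local derivatives, and global minimization takes polynomial time. Under rETH, both problems are intractable in the worst case for every larger constant bound on the ratio. Thus, among the conditions $b^2\le4\kappa ac$, the tractable ones are exactly those that exclude nonglobal local minimizers.

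Two questions remain. Our reduction has subexponential size, so it does not prove NP-hardness, and we do not know whether the problems are NP-hard under randomized reductions for every $\kappa>8/9$. We also do not know whether the planted clique conjecture in Theorem 13 can be replaced by a worst-case assumption.
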